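# The Exact Length of the Cold Start in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kveton et al. (2022) use beta priors to ease the cold start of online learning to rank, the phase in which a learner does worse than an offline ranker. We determine what it costs to remove this phase, in expectation over the prior. Suppose that the $K$ items chosen offline have $m$ pseudo-counts each, and the other $L-K$ items have fixed priors with lower means. As $m\to\infty$, every policy that never falls behind the offline list has linear regret for $(\tau-o(1))m$ rounds, and we give a matching policy. The constant $\tau$ comes from a differential equation that combines Gittins indices with large deviations. It is the same in the document-based model, the cascade model, and the dependent click model with equal satisfaction probabilities. For all beta priors with parameters at least one, never falling behind turns the $\tilde O(\sqrt{KLn})$ regret of the document-based model into $\tilde O(\sqrt{\kappa KLn})$, where $\kappa$ is the ratio of the largest to the smallest pseudo-count. An example matches this bound up to logarithmic factors.

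## 1 INTRODUCTION

An *online learning to rank (OLTR)* algorithm usually replaces a ranker that was trained offline. It will eventually beat that ranker, but its first users pay for exploration. Kveton et al. (2022) address this cold start by turning offline knowledge into a prior. They prove Bayes regret bounds for Thompson sampling (TS) and BayesUCB that improve whenever the prior of any item narrows.

These bounds compare the learner with the best list. They do not say whether it keeps up with the offline ranker, and it need not: we show that TS with a correct prior can fall behind by $\Omega(\sqrt{KLn})$ clicks. We ask whether a better algorithm can retain the regret bounds and never fall behind.

We make three contributions. First, we answer the question exactly when the offline list consists of well-known items with $m$ pseudo-counts each, the other items have fixed priors with lower means, and $m\to\infty$. A policy that never falls behind gains almost nothing over the offline list for $\tau m$ rounds. After that, it can learn at the unconstrained rate, up to a constant factor (Theorem 1). A narrower prior on the offline list therefore delays learning, and we identify the constant $\tau$.

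Second, we price a small allowance under the same priors. If the learner may fall behind by $D$, where $1\ll\log(1/D)\ll m$, the delay is proportional to $\log(1/D)$, again with an exact constant (Theorem 2).

Finally, we give a finite-time bound for all beta priors with parameters at least one, in the document-based and cascade models (Theorem 3). Never falling behind multiplies the known regret bounds by $\tilde O(\sqrt\kappa)$, where $\kappa$ is the ratio of the largest to the smallest pseudo-count. This factor is necessary (Corollary 4). With equal pseudo-counts, the cold start can be removed at polylogarithmic cost.

## 2 SETTING

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli distributions.

We use the model of Kveton et al. (2022). There are $L$ items with independent attraction probabilities $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$. Item $i$ has *pseudo-count* $m_i=\alpha_i+\beta_i$ and prior mean $p_i=\alpha_i/m_i$, and $p_1\ge\dots\ge p_L$. In round $t\in[n]$, a possibly randomized policy displays a list $I_t$ of $K<L$ items. Each item $i$ is attractive independently with probability $\theta_i$. We consider three click models.

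- In the *document-based model (DCTR)*, the user clicks on every attractive item. The mean reward is $\mu_I=\sum_{i\in I}\theta_i$.
- In the *dependent click model (DCM)*, the user scans from the top, clicks on attractive items, and leaves satisfied after a click with probability $v\in(0,1]$. The mean reward is $\mu_I=1-\prod_{i\in I}(1-v\theta_i)$. We assume that $v$ is known and equal at all positions.
- The *cascade model (CM)* is the DCM with $v=1$.

In each model, the reward does not depend on the order of the list, and the attraction of the top item is always observed.

Let $I_*$ maximize $\mu_I$. The Bayes regret is $R(n)=\sum_{t\le n}\mathbb E[\mu_{I_*}-\mu_{I_t}]$. The *offline list* $I_0=[K]$ maximizes $\mathbb E[\mu_I]$. We call its items *incumbents* and the others *challengers*. Define

$$G=\mathbb E[\mu_{I_*}-\mu_{I_0}]>0,\qquad g_t=\mathbb E[\mu_{I_t}-\mu_{I_0}],\qquad \Gamma_t=\sum_{r\le t}g_r .$$

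Thus $R(t)=Gt-\Gamma_t$. We call $g_t$ the *gain* in round $t$. A policy has *deficit* at most $D$ if $\Gamma_t\ge-D$ for all $t\le n$. Zero deficit means that its regret curve never rises above that of the offline list. A policy is *safe* if $g_t\ge0$ for all $t\le n$.

Let $R^*(n)$, $R_D(n)$, and $R_+(n)$ be the least regret of all policies, of policies with deficit at most $D$, and of safe policies. Then

$$G\le R^*(n)\le R_D(n)\le R_0(n)\le R_+(n)\le Gn .$$

For fixed $K$ and $L$, we have $R^*(n)=O(n^{2/3})$ uniformly in the prior. To see this, place each item on top $\lceil n^{2/3}\rceil$ times and then commit to the empirically best list.

Replacing incumbent $k$ in $I_0$ with challenger $i$ changes the mean reward by $\theta_i-\theta_k$, times a factor that depends only on the other incumbents. This factor has mean $Z_k=1$ in the DCTR, and $Z_k=v\prod_{j\in[K]\setminus\{k\}}(1-vp_j)$ otherwise.

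## 3 ALGORITHMS

Our policies pay for exploration with earlier gains, an idea from incentivized exploration (Mansour et al., 2020; Sellke and Slivkins, 2021). We say that a policy has *seed* $\sigma$ at time $t$ if $g_1,\dots,g_t\ge0$ and $g_t\ge\sigma$. A seed does not expire, since repeating the list $I_t$ yields gain $g_t$ in every later round.

The first procedure hands control to an arbitrary learner at a random time.

> **Algorithm 1** `Ramp`
>
> Inputs: a policy with $g_t\ge\sigma$, where $0<\sigma\le G/2$, and a policy $\pi$ with $n$-round regret $R$.
> 1. Let $F_0=0$, $z_s=\sigma+(G-\sigma)F_s$, and $F_{s+1}=\min\{1,F_s+z_s/(2R)\}$.
> 2. Draw $S$ independently, with $\mathbb P(S\le s)=F_s$.
> 3. Repeat $I_t$ in rounds $t+1,\dots,t+S-1$.
> 4. From round $t+S$ on, run $\pi$ from scratch.

By Lemma 7 (Appendix A), `Ramp` has non-negative gains in its $n$ rounds, and its regret in them is at most $R(1+5\log(G/\sigma))$.

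The second procedure enlarges a small seed. It tests a challenger according to a *stopping rule* $N\in\{1,2,\dots,\infty\}$. This is the number of times that the challenger is displayed, and each decision to continue depends only on its attractions so far.

> **Algorithm 2** `Trial`
>
> Inputs: challenger $i$, stopping rule $N$, $\gamma\in(0,1)$, lengths $t$ and $\ell$, an event $A$ determined by the first $t$ attractions of item $K$, and $0<q\le(1-\gamma)\gamma^\ell\,\mathbb P(A)$.
> 1. In rounds $1,\dots,t$, display $I_0$ with item $K$ on top.
> 2. If $A$ occurred, set $S=r$ with probability $q\gamma^{-r}/\mathbb P(A)$, for $r\in[\ell]$. In all other cases, set $S=\infty$.
> 3. From round $t+S$ until $N$ stops, replace $K$ with $i$ and put $i$ on top. Display $I_0$ in all other rounds.

The condition on $q$ makes the probabilities in step 2 sum to at most one. Suppose that $\mathbb E[\theta_K\mid A]\le x$. In round $t+r$, the test reaches its $k$-th display exactly when $S=r-k+1$ and $N\ge k$. By the independence of the items,

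$$g_{t+r}\ge Z_K\,q\gamma^{-r}\sum_{k=1}^r\gamma^{k-1}\,\mathbb E\big[(\theta_i-x)\mathbb 1\{N\ge k\}\big],\qquad r\in[\ell].\tag{1}$$

So exponential growth in the probability of starting a test acts as a discount on its rewards.

## 4 UNBALANCED PRIORS

This section studies priors that are strong on the offline list and weak elsewhere, as when they are estimated from the logs of a deployed ranker.

### 4.1 Prior Model

Incumbent $k$ has prior $\mathrm{Beta}(ma_k,m(1-a_k))$, where $1>a_1\ge\dots\ge a_K=a$. The challengers have arbitrary beta priors, with largest mean $b<a$. Everything except $m$, $n$, and $D$ is fixed, and constants may depend on the fixed quantities. As $m\to\infty$, $G$ has a positive limit, because a challenger exceeds $a$ with positive probability.

The constant $\tau$ is built from two functions. The first measures how quickly a test pays for itself against an incumbent of mean $x$. Let

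$$W(\gamma,x)=\max_{i>K}\,\sup_N\,\mathbb E\Big[\sum_{k=1}^N\gamma^{k-1}(\theta_i-x)\Big],\qquad T(x)=\inf\{T'>0:W(e^{-1/T'},x)>0\}.$$

Thus $T(x)$ is the discounting horizon at which the largest Gittins index of a challenger reaches $x$. It is continuous, non-decreasing, and zero exactly on $[0,b]$ (Lemma 8).

The second measures how weak the last incumbent can look. For $s>0$, $x\in[a/(1+s),a]$, and $w\ge0$, let

$$J(s,x)=\mathrm{kl}(a,x)+s\,\mathrm{kl}\Big(x-\frac{a-x}{s},\,x\Big),\qquad X(s,w)=\min\Big\{x\in\Big[\frac a{1+s},a\Big]:J(s,x)\le w\Big\}.$$

After $sm$ observations, the posterior mean of item $K$ is near $x$ with probability about $e^{-mJ(s,x)}$ (Lemma 9). The function $X$ is continuous and non-increasing in both arguments (Lemma 10).

Let $s_0=a/b-1$ and $w_0=J(s_0,b)$. We define $\tau=\varphi(0)$, where

$$\varphi(w)=s_0+\int_w^{w_0}T\big(X(\varphi(z),z)\big)\,\mathrm dz,\qquad w\in[0,w_0].\tag{2}$$

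A solution exists by Peano's theorem, since the integrand is continuous and bounded by $T(a)$. It is unique because the integrand is non-increasing in $\varphi$, so two solutions cannot move apart as $w$ decreases.

### 4.2 Regret Bounds

**Theorem 1.** *Consider the prior of Section 4.1 in the DCTR, the CM, or the DCM with equal satisfaction probabilities. For every $\varepsilon\in(0,1)$, there exist $C$ and $m_0$ such that, for all $m\ge m_0$ and all $n$,*

$$(1-\varepsilon)\,G\min\{n,\tau m\}\le R_0(n)\le R_+(n)\le(1+\varepsilon)\,G\min\{n,\tau m\}+CR^*(n).$$

At $n=\lceil sm\rceil$, both $R_0(n)/(Gm)$ and $R_+(n)/(Gm)$ therefore converge to $\min\{s,\tau\}$. In contrast, the DCTR and CM bounds of Kveton et al. (2022) are $O(\sqrt n\log n)$ uniformly in $m$.

The proof shows that $m\varphi(w)$ is the time at which the probability of exploring can first reach $e^{-mw}$. No exploration is possible for $s_0m$ rounds, because no incumbent can yet look worse than a challenger. Afterwards, the policy explores on rare histories where item $K$ looks weak. As exploration spreads, it must use more typical histories, on which tests pay back more slowly.

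Since $J(s,x)\ge\mathrm{kl}(a,x)$, we have $X(s,z)\ge x$ whenever $z\le\mathrm{kl}(a,x)$. With Lemma 8, this gives explicit bounds for every $x\in(b,a)$,

$$s_0+\frac{(x-b)\,\mathrm{kl}(a,x)}{\max_{i>K}\mathbb E[(\theta_i-x)^+]}\le\tau\le s_0+w_0T(a).\tag{3}$$

For example, take $a=1/2$ and $\mathrm{Beta}(1,10)$ challengers. Then $s_0=4.5$, and $x=0.4$ gives $\tau>23$.

A positive deficit shortens the delay considerably.

**Theorem 2.** *In the setting of Theorem 1, for every $\varepsilon\in(0,1)$ there exist $C$ and $\delta>0$ such that the following holds. If $1/\delta\le\log(1/D)\le\delta m$ and $n_D=T(a)\log(1/D)$, then for all $n$,*

$$(1-\varepsilon)\,G\min\{n,n_D\}\le R_D(n)\le(1+\varepsilon)\,G\min\{n,n_D\}+CR^*(n).$$

Theorem 1 can fail when the satisfaction probabilities $v_k$ depend on the position. Suppose that $K\ge2$, $v_1>v_2\ge\dots\ge v_K$, and $a_1=a_2$. In round 2, swap items 1 and 2 if item 1 was not clicked in round 1. Then

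$$g_2=(v_1-v_2)\,\mathrm{Var}(\theta_1)\prod_{k\ge3}(1-v_ka_k)=\Omega(1/m).$$

Lemma 7 does not depend on the click model, so $R_+(n)=O(R^*(n)\log m)$. Here reordering the incumbents is enough to pay for exploration.

### 4.3 Proof of Theorem 1

Let $\rho$ be the first round in which a challenger is displayed, and let $d_t=\mathbb P(\rho\le t)$. Note that $|g_t|\le Kd_t$.

For the lower bound, we reveal the attractions of all displayed items, which can only help the policy. Let $H_t$ be the resulting history before the feedback of round $t$, including $I_t$. Given $H_t$, the $\theta_i$ are independent betas. We denote their means by $\hat\theta_{i,t}$.

**Growth of exploration:** Fix $x\in(b,a]$, $0<T'<T(x)$, and $\bar s>0$. Let $0\le t'\le t''\le\bar sm$. Let $\mathcal B$ be the event that $\hat\theta_{k,t}<x$ for some incumbent $k$ and some $t\le t''$. We claim that, for large $m$, every policy with deficit at most $D$ up to round $t''$ satisfies

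$$d_{t''}\le Ce^{(t''-t')/T'}\big(D+(t'+1)d_{t'}+\mathbb P(\mathcal B)\big).\tag{4}$$

Let $\gamma=e^{-1/T'}$ and $c=-W(\gamma,x)$, which is positive by Lemma 8. For $y\in[-1,1-x]^{L-K}$, indexed by the challengers, define $\Psi(y)=\sum_iy_i$ and $Q_t=1$ in the DCTR. In the other models, let $\xi=v/(1-vx)$ and

$$\Psi(y)=\frac1\xi\Big(1-\prod_{i>K}(1-\xi y_i)\Big),\qquad Q_t=\xi\prod_{k\le K}(1-v\hat\theta_{k,t}).$$

All factors $1-\xi y_i$ are non-negative. Hence $\Psi$ is affine and non-decreasing in each coordinate, and its mixed second derivatives are non-positive. It is therefore concave on the segment from $y$ to $y'$ whenever $y\le y'$.

Let $y_{i,t}=(\hat\theta_{i,t}-x)\mathbb 1\{i\in I_t\}$. Outside $\mathcal B$, each displayed challenger replaces an incumbent with posterior mean at least $x$. Since $1-\xi(\hat\theta-x)=(1-v\hat\theta)/(1-vx)$, and all quantities are bounded,

$$\mathbb E[\mu_{I_t}-\mu_{I_0}\mid H_t]\le Q_t\Psi(y_t)+C\mathbb 1\{\mathcal B\},\qquad t\le t''.\tag{5}$$

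We control the right side with a potential. Let $W_{i,t}$ be the supremum in the definition of $W(\gamma,x)$, computed under the posterior of challenger $i$ in round $t$. Let $V_{i,t}=(1-\gamma)W_{i,t}^+\in[0,1-x]$ and $y'_t=\mathbb E[V_{t+1}\mid H_t]$. The rule $N=\infty$ shows that $V_{i,t+1}\ge(\hat\theta_{i,t+1}-x)^+$, and so $y_t\le y'_t$.

Let $\bar y_t=(1-\gamma)y_t+\gamma y'_t$. If $i\in I_t$, the Bellman equation gives $\bar y_{i,t}=(1-\gamma)W_{i,t}$. Otherwise $\bar y_{i,t}=\gamma V_{i,t}$. In both cases $\bar y_{i,t}\le V_{i,t}$. The coordinates of $V_{t+1}$ are independent given $H_t$, so $\mathbb E[\Psi(V_{t+1})\mid H_t]=\Psi(y'_t)$. Concavity and monotonicity now yield

$$(1-\gamma)\Psi(y_t)+\gamma\,\mathbb E[\Psi(V_{t+1})\mid H_t]\le\Psi(\bar y_t)\le\Psi(V_t).\tag{6}$$

On $\{\rho=t\}$, all challengers still have their priors and at least one is displayed. Then $\bar y_t\le0$ and one coordinate is at most $-(1-\gamma)c$, so $\Psi(\bar y_t)\le-(1-\gamma)c$. Telescoping (6) from round $t$ and using $\Psi(V_{t''+1})\ge0$, we get

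$$\mathbb E\Big[\sum_{r=t}^{t''}\gamma^{r-t}\Psi(y_r)\,\Big|\,H_t\Big]\le-c\qquad\text{on }\{\rho=t\}.$$

The posterior mean of an incumbent moves by at most $1/m$ per round, so $|Q_r-Q_t|\le C(r-t)/m$. Also $1-\hat\theta_{k,t}\ge(1-a_1)/(1+\bar s)$, so $Q_t$ is bounded away from zero. The same expectation with $Q_r\Psi(y_r)$ in place of $\Psi(y_r)$ is thus at most $-cQ_t+O(1/m)\le-c'$, for a constant $c'>0$ and large $m$.

Since $\Psi(y_r)=0$ for $r<\rho$, summing (5) and splitting on the value of $\rho$ gives

$$\sum_{r=t'+1}^{t''}\gamma^{r-t'}g_r\le Cd_{t'}+C\,\mathbb P(\mathcal B)-c'\gamma^{t''-t'}(d_{t''}-d_{t'}).$$

By summation by parts, the left side is a combination of the differences $\Gamma_r-\Gamma_{t'}$, with non-negative weights of total at most one. It is therefore at least $-D-Kt'd_{t'}$. This proves (4).

**Discretization:** For an integer $M$, let $\eta=w_0/M$, $w_j=w_0-j\eta$, and $s_j=\varphi(w_j)$. For $j<M$, let $x_j^-=X(s_{j+1},w_j)$ and $x_j^+=X(s_j,w_{j+1})$. By monotonicity,

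$$\eta T(x_j^-)\le s_{j+1}-s_j\le\eta T(x_j^+)\le\eta T(a).$$

Since $T\circ X$ is uniformly continuous on $[s_0,\tau]\times[0,w_0]$,

$$s_0+\sum_{j<M}\eta T(x_j^\pm)\to\tau\qquad\text{as }M\to\infty.\tag{7}$$

Below, we fix a large $M$ and a small $\varepsilon'>0$, and then let $m\to\infty$.

**Lower bound:** Take a policy with zero deficit, and extend it beyond round $n$ by displaying $I_0$. Let

$$t_0=\lfloor ms_0\rfloor,\qquad t_{j+1}=t_j+\lfloor(1-\varepsilon')m\eta T(x_j^-)\rfloor\le ms_{j+1}.$$

We show by induction that $d_{t_j}\le m^{O(1)}e^{-mw_j}$, uniformly over such policies.

In rounds $t\le t_0$, every incumbent has posterior mean at least $am/(m+t-1)>b$. If $t\le t_0$ were the first round with $d_t>0$, we would have $\Gamma_t=g_t<0$. Hence $d_{t_0}=0$.

For the inductive step, assume that $T(x_j^-)>0$, since otherwise $t_{j+1}=t_j$. We apply (4) with $x=x_j^-$, $T'=(1-\varepsilon')T(x)$, $t'=t_j$, and $t''=t_{j+1}$. It remains to bound $\mathbb P(\mathcal B)$.

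Suppose that item $K$ has posterior mean $x'<x_j^-$ after $t\le ms_{j+1}$ observations. Then $t\ge1$ and $a/(1+t/m)\le x'<X(t/m,w_j)$, so $J(t/m,x')>w_j$. By Lemma 9, each of the $O(m^2)$ possible pairs $(t,x')$ has probability at most $m^{O(1)}e^{-mw_j}$.

The other incumbents are no more likely to fall below $x_j^-$. Indeed, the next attraction of an item is one with probability equal to its posterior mean. Generating the attractions of two incumbents from the same uniform variables preserves the order of their posterior means. Thus $\mathbb P(\mathcal B)\le m^{O(1)}e^{-mw_j}$, and (4) gives $d_{t_{j+1}}\le m^{O(1)}e^{m\eta-mw_j}$, as required.

In particular, $d_{t_{M-1}}\le m^{O(1)}e^{-m\eta}\to0$. So every round up to $t_{M-1}$ has regret at least $G-o(1)$. By (7), $t_{M-1}\ge(1-\varepsilon/2)\tau m$ for suitable $M$ and $\varepsilon'$. This proves the lower bound.

**Upper bound:** Fix $x\le a$ and $T'>T(x)$, and let $\gamma=e^{-1/T'}$. By Lemma 8, we can choose $i$ and $N$ so that the sum in (1) has a positive limit as $r\to\infty$. So there are constants $c>0$ and $r_0$ such that `Trial` satisfies

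$$g_{t+r}\ge-q/c\quad\text{for }r<r_0,\qquad g_{t+r}\ge cq\gamma^{-r}\quad\text{for }r_0\le r\le\ell.\tag{8}$$

Suppose that some policy has seed $\sigma$ at time $t$, that $\mathbb E[\theta_K\mid A]\le x$, and that $\ell\ge r_0$. Toss a fair coin before round 1. On heads, run that policy for $t$ rounds and then repeat $I_t$. On tails, run `Trial` with $q=\min\{c\sigma,(1-\gamma)\gamma^\ell\mathbb P(A)\}$. By (8), the mixture has seed

$$c'\min\{\sigma e^{\ell/T'},\ \mathbb P(A)\}\quad\text{at time }t+\ell,\tag{9}$$

for a constant $c'>0$.

We now construct seeds $e^{-mw_j-o(m)}$ at new times $t_j\ge ms_j$. For $j=0$, display $I_0$ with item $K$ on top for $\lceil ms_0\rceil+1$ rounds. If $K$ is never clicked, replace it in the next round by a challenger of mean $b$. This event has probability $e^{-mw_0-o(m)}$ by Lemma 9 and the continuity of $J$. On it, the posterior mean of $K$ is at most $b-b^2/(m+1)$. We obtain the required seed at $t_0=\lceil ms_0\rceil+2$.

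For the step from $j$ to $j+1$, let $t=\lceil ms_j\rceil\le t_j$ and $u=\lfloor(m+t)x_j^+-am\rfloor\in[0,t]$. Let $A$ be the event that exactly $u$ of the first $t$ attractions of $K$ equal one. Then $\mathbb E[\theta_K\mid A]\in(x_j^+-1/m,\,x_j^+]$. By Lemma 9,

$$\mathbb P(A)\ge e^{-mJ(s_j,x_j^+)-o(m)}\ge e^{-mw_{j+1}-o(m)}.$$

Apply (9) at time $t_j$, with $x=x_j^+$, $T'=T(x)+\varepsilon'$, and $\ell=\lceil m\eta T'\rceil$. This gives seed $e^{-mw_{j+1}-o(m)}$ at $t_{j+1}=t_j+\ell\ge ms_{j+1}$.

After $M$ steps, the seed is $e^{-o(m)}$. Apply (9) once more, with the sure event, $x=a$, $T'=T(a)+1$, and $\ell=\lceil\varepsilon'm\rceil$. The seed is now a positive constant. By (7), the elapsed time is at most $(1+\varepsilon)\tau m$ for suitable $M$ and $\varepsilon'$. Each of these rounds has regret at most $G$. We continue with `Ramp` and an optimal unconstrained policy. By Lemma 7, this is safe and adds regret $O(R^*(n))$. ∎

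### 4.4 Proof of Theorem 2

**Lower bound:** By the continuity of $T$, we can choose $x\in(b,a)$ and $T'$ with $(1-\varepsilon/4)T(a)<T'<T(x)$. Apply (4) with $t'=0$ and $t''=\lfloor(1-\varepsilon/4)T'\log(1/D)\rfloor$, extending the policy as before. The assumption on $D$ gives $m\ge\delta^{-2}$ and $t''\le\delta T(a)m$. For small $\delta$, the posterior means of the incumbents stay above $a/(1+\delta T(a))\ge x$, so $\mathcal B$ is empty. Hence $d_{t''}\le CD^{\varepsilon/4}$. Every round up to $t''$ has regret at least $G-CKD^{\varepsilon/4}$, and the claim follows for small $\delta$.

**Upper bound:** Let $x=a$, $T'=(1+\varepsilon/2)T(a)$, and $\ell=\lceil T'\log(1/D)\rceil$, so that $\gamma^\ell\le D$. For small $\delta$, we have $r_0\le\ell\le(1+\varepsilon)n_D$. Run `Trial` with $t=0$, the sure event, and $q=\min\{1-\gamma,c/r_0\}\gamma^\ell$. By (8), its deficit is at most $r_0q/c\le D$, and $g_\ell$ is at least a positive constant. Continue with `Ramp`. The regret is at most $G\min\{n,\ell\}+D+O(R^*(n))$, and $D\le1=O(R^*(n))$. ∎

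## 5 GENERAL BETA PRIORS

We now let all parameters vary. Define

$$\bar m=\max_im_i,\qquad\kappa=\frac{\bar m}{\min_im_i},\qquad\omega=\frac1L\sum_{i=1}^L\frac1{m_i},\qquad\Lambda=\log(nL\bar m).$$

In this section, constants are absolute and $\tilde O$ hides a fixed power of $\Lambda$.

### 5.1 Regret Bounds

**Theorem 3.** *Let $\alpha_i,\beta_i\ge1$ for all $i$. Let $K'=K$ in the DCTR and $K'=1$ in the CM. In these two models,*

$$R_+(n)=\tilde O\Big(\sqrt{K'Ln\min\{\kappa,\,n\omega\}}\Big).$$

Theorems 1 and 2 of Kveton et al. (2022), with $\delta=1/n$, bound the unconstrained regret by

$$\sqrt{2KLn\log n\,\log(1+n\omega)}+2L.\tag{10}$$

Since $\min\{1,y\}\le2\log(1+y)$, Theorem 3 is within a factor of $\tilde O(\sqrt\kappa)$ of (10). The next result shows that it cannot be improved in the DCTR beyond logarithmic factors. Its case $K=1$ is also a cascade model.

**Corollary 4.** *Consider the DCTR with any $K\ge1$, an integer $\beta\ge8$, and $L=K(2^\beta+1)$. Let the incumbents have prior $\mathrm{Beta}(m/2,m/2)$ and the challengers $\mathrm{Beta}(1,\beta)$. If $m$ is large enough given $K$ and $\beta$, and $n=\lceil m2^\beta/\beta\rceil$, then*

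$$R_0(n)=\Omega\big(\sqrt{\kappa KLn}\,/\log(L/K)\big).$$

*Proof.* Take $x=1/2-1/\beta$ in (3). Then $x-b\ge1/4$ and $\mathrm{kl}(1/2,x)\ge2/\beta^2$. Also $\mathbb E[(\theta_i-x)^+]=(1-x)^{\beta+1}/(\beta+1)\le e^22^{-\beta}/\beta$. Hence $\tau=\Omega(2^\beta/\beta)$ and $\tau m=\Omega(n)$.

A challenger exceeds $1/2+1/\beta$ with probability $2^{-\beta}(1-2/\beta)^\beta\ge2^{-\beta}/10$. Assign $2^\beta$ challengers to each incumbent, and replace the incumbent when one of them exceeds this level. This shows that $G=\Omega(K/\beta)$. Theorem 1 gives $R_0(n)=\Omega(Kn/\beta)$. Finally, $\kappa=m/(\beta+1)$ implies $\kappa KL\le2K^2n$. ∎

TS does not have the guarantee of Theorem 3, even when $\kappa=1$.

**Proposition 5.** *Consider the DCTR with $L=2K$, incumbents $\mathrm{Beta}(m/2+\sqrt m,\,m/2-\sqrt m)$, and challengers $\mathrm{Beta}(m/2,m/2)$. For large $m=n$, the deficit of TS is $\Omega(\sqrt{KLn})$.*

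*Proof.* Let $U$ count the challengers above $1/2$ and $U'$ the incumbents below $1/2$. Either $I_*$ contains all of the former, or it contains none of the latter. So $|I_*\setminus I_0|\ge\min\{U,U'\}\ge UU'/K$. By the normal limit of the beta distribution, $\mathbb P(\theta_1<1/2)\ge0.02$ for large $m$. Hence $\mathbb E|I_*\setminus I_0|\ge K/100$.

Under TS, $I_t$ has the same distribution as $I_*$. The posterior means are martingales with increments at most $1/m$. Therefore

$$g_t\le-\frac{K}{100\sqrt m}+\sum_i\mathbb E|\hat\theta_{i,t}-p_i|\le-\frac K{100\sqrt m}+\frac{2K\sqrt t}m .$$

Summing over $t\le m/400^2$ gives a deficit of $\Omega(K\sqrt m)$. ∎

### 5.2 Proof of Theorem 3

**The offline list:** Regard $\mu_I$ as a function of $\theta$. Since $\mathbb E[\mu_{I_0}(\theta)]=\mu_{I_0}(p)\ge\mu_{I_*}(p)$, we have $G\le\mathbb E[\mu_{I_*}(\theta)-\mu_{I_*}(p)]$. In the DCTR, the Cauchy–Schwarz inequality and $\mathrm{Var}(\theta_i)\le p_i/m_i$ give $G\le\sqrt{KL\omega}$.

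In the CM, the squared norm of the gradient of $\mu_I$ in the variables $\sqrt{\theta_i}$ is at most $4\sum_{i\in I}\theta_i\prod_{j\in I\setminus\{i\}}(1-\theta_j)\le4$. Moreover, $\mathbb E[(\sqrt{\theta_i}-\sqrt{p_i})^2]\le\mathrm{Var}(\theta_i)/p_i\le1/m_i$. So in both models,

$$G\le2\sqrt{K'L\omega}.\tag{11}$$

The bound with $n\omega$ follows from $R_+(n)\le Gn$. It remains to prove the bound with $\kappa$.

There is $B=\tilde O(K'L)$, with $B\ge K'L\ge G^2$, such that $R^*(t)\le\sqrt{Bt}$ for all $t\le n$. In the DCTR, this follows from (10) and $R^*(t)\le Kt$. In the CM, it follows from Theorem 2 of Vial et al. (2022), by which CascadeKL-UCB has regret $\tilde O(\sqrt{Lt})$ for every $\theta$. If $G\le12\sqrt{B/n}$, the offline list already proves the theorem. Assume otherwise. In particular, $G>1/n$.

**A close pair:** The regret of $I_0$ is at most the number of pairs $k\le K<j$ with $\theta_j>\theta_k$. So some pair has $\mathbb P(\theta_j>\theta_k)\ge1/(nL^2)$. In this proof, let $a=p_k$, $b=p_j$, $m=m_k$, and $\Delta=(a-b)^2/(a(1-b))$. We repeatedly use the identity

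$$\mathrm{kl}(a,x)=\int_x^a\frac{a-z}{z(1-z)}\,\mathrm dz .$$

At the midpoint $x'=(a+b)/2$, it shows that both $\mathrm{kl}(a,x')$ and $\mathrm{kl}(b,x')$ are at least $\Delta/8$. If $\theta_j>\theta_k$, then $\theta_j\ge x'$ or $\theta_k\le x'$. By Lemma 9, $\min\{m_j,m_k\}\Delta\le8\log(2nL^2)\le16\Lambda$.

We have $a\le2b+4\Delta$ and $1/b\le m_j$. The identity also gives $\mathrm{kl}(a,b)\le\frac{a-b}{1-b}\log\frac ab\le\Delta(1+\log\frac ab)$. Therefore

$$ma/b\le66\,\bar m\Lambda,\qquad m\,\mathrm{kl}(a,b)\le32\,\kappa\Lambda^2.\tag{12}$$

**The first seed:** Display $I_0$ with item $k$ on top for $t=\lceil4ma/b\rceil$ rounds. Note that $bt\ge4\alpha_k\ge4$, so $u=\lfloor b(m+t)-\alpha_k\rfloor-1$ lies in $[0,t]$. Let $A$ be the event that $k$ is clicked exactly $u$ times. On $A$, replace $k$ with $j$ in the next round.

On $A$, the posterior mean $x=(\alpha_k+u)/(m+t)$ satisfies $1/(m+t)\le b-x\le2/t$. Hence $x\ge b/2$ and $tx\ge2ma$. Using $\mathrm{kl}(y,x)\le(x-y)^2/(x(1-x))$ and $t(x-u/t)=m(a-x)$, we get

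$$t\,\mathrm{kl}(u/t,x)\le\frac{m^2(a-x)^2}{tx(1-x)}\le\frac{m(a-x)^2}{2a(1-x)}\le m\,\mathrm{kl}(a,x).$$

Furthermore, $\mathrm{kl}(a,x)-\mathrm{kl}(a,b)\le(b-x)a/x\le1/m$. By Lemma 9 and (12), $\log(1/\mathbb P(A))=O(\kappa\Lambda^2)$.

The gain in round $t+1$ is at least $Z_k\mathbb P(A)/(m+t)$. We have $G\le KZ_k$ in the DCTR, and $G\le1-\mathbb E[\mu_{I_0}]\le Z_k$ in the CM. So at time $O(\bar m\Lambda)$ we have a seed $\sigma\le G/2$ with $\log(G/\sigma)=O(\kappa\Lambda^2)$.

**Doubling:** Let $n_0=\lceil144B/G^2\rceil\le n$, so that $R^*(n_0)\le Gn_0/12$. Run `Ramp` for $n_0$ rounds with an optimal policy for that horizon. By Lemma 7, this turns any seed $\sigma\le G/2$ into a seed $\min\{G/2,2\sigma\}$. Repeating, we reach seed $G/2$ at a time

$$t_*=O\big(\bar m\Lambda+\kappa\Lambda^2B/G^2\big).$$

A last `Ramp`, with horizon $n$, gives

$$R_+(n)\le G\min\{n,t_*\}+5R^*(n)\le\sqrt{G^2t_*n}+5\sqrt{Bn}.$$

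By (11) and $\omega\bar m\le\kappa$, we have $G^2t_*=\tilde O(\kappa K'L)$. ∎

## 6 INCENTIVIZED EXPLORATION

Theorem 1 also gives a sharp constant for a standard problem. A bandit policy is *Bayesian incentive-compatible (BIC)* if $\mathbb E[(\theta_i-\theta_j)\mathbb 1\{I_t=i\}]\ge0$ for all arms $i,j$ and all rounds $t$.

**Corollary 6.** *Consider two independent Bernoulli arms. The first has prior $\mathrm{Beta}(ma,m(1-a))$, and the second has a fixed beta prior with mean $b<a$. As $m\to\infty$, the least number of rounds in which a BIC policy can play both arms almost surely is $(\tau+o(1))m$.*

*Proof.* This is the DCTR with $K=1$ and $L=2$. The two BIC constraints are $g_t\ge0$ and $a-b+g_t\ge0$, so BIC is the same as safety. In Section 4.3, we showed that $d_t\to0$ for $t\le(1-\varepsilon)\tau m$, which is the lower bound.

We also obtained a constant seed by time $(1+\varepsilon)\tau m$, with a policy that starts on arm 1. Continue with `Ramp`, where $\pi$ is an explore-then-commit policy with horizon $n'$ that starts on arm 2. By Lemma 7, $S=O(n'^{2/3})$ surely. This is at most $n'$ for a large constant $n'$. ∎

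## 7 RELATED WORK

Table 1 places our bounds next to the closest unconstrained ones.

| Model | Unconstrained regret | Safe regret, $\alpha_i,\beta_i\ge1$ |
|---|---|---|
| DCTR | $\tilde O(\sqrt{KLn})$ (Kveton et al., 2022) | $\tilde O(\sqrt{\kappa KLn})$ |
| CM | $\tilde O(\sqrt{Ln})$ (Vial et al., 2022) | $\tilde O(\sqrt{\kappa Ln})$ |

Table 1: Regret bounds with and without safety. The factor $\sqrt\kappa$ is necessary in both rows.

Conservative bandits (Wu et al., 2016) and BubbleRank (Li et al., 2019) protect a baseline on each problem instance with high probability. Both allow some loss relative to it. We allow no loss, but average over the prior. Fiduciary bandits (Bahar et al., 2020) require a non-negative gain over a default arm after every history, and have deterministic rewards. That requirement implies safety, so our lower bounds apply to it in our model.

The closest techniques come from incentivized exploration (Kremer et al., 2014; Che and Hörner, 2018). Mansour et al. (2020) hide exploration within exploitation. Sellke and Slivkins (2021) show that the probability of exploring can grow exponentially. They also study beta priors with one well-known arm, and prove that the sample complexity depends only polynomially on the strength of that arm. Our algorithms build on both ideas. To our knowledge, the optimal growth rate, the matching converse (4), and the constant in Corollary 6 are new. Hu et al. (2022) study BIC semi-bandits, where their initial exploration takes time exponential in the number of items or in a power of it. BIC is stronger than safety, so our lower bounds apply there, while our upper bounds need not.

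The function $W$ is the usual calibration of a Gittins index (Gittins et al., 2011). In the DCTR, the potential in (6) is a Lagrangian relaxation in the spirit of Whittle (1988). Its product form extends the relaxation to cascade rewards without changing the critical discount.

## 8 CONCLUSIONS

The cost of removing the cold start depends on how evenly prior knowledge is spread over the items. With equal pseudo-counts, the DCTR and CM bounds of Kveton et al. (2022) survive up to logarithmic factors. When only the offline list is well known, learning must wait $\tau m$ rounds, unless a small deficit is accepted.

Our guarantees hold in expectation under a correct prior, and our policies rely on very rare events. They establish what is possible and are not designed for deployment. The exact delay in the DCM with unequal satisfaction probabilities remains open.

## A TECHNICAL LEMMAS

**Lemma 7.** *For every $s\in[n]$,* `Ramp` *satisfies*

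$$g_{t+s}\ge\tfrac12\min\big\{G,\ \sigma(1+G/(4R))^s\big\}.$$

*Moreover, $S\le1+5(R/G)\log(G/\sigma)$, and the regret in these $n$ rounds is at most $R(1+5\log(G/\sigma))$.*

*Proof.* Let $r_j\ge0$ be the expected regret of $\pi$ in its $j$-th round, and let $f_s=F_s-F_{s-1}$. Since $S$ is independent of everything else and $\pi$ ignores earlier data,

$$g_{t+s}\ge\sigma(1-F_s)+\sum_{j\le s}f_j(G-r_{s-j+1})\ge z_s-R\max_{j\le s}f_j\ge z_s/2 .$$

If $F_s=1$, then $z_s=G$. If $F_s<1$, then

$$G>z_s=\sigma\Big(1+\frac{G-\sigma}{2R}\Big)^s\ge\sigma\Big(1+\frac G{4R}\Big)^s.$$

This proves the first claim. Since $R\ge G$, we have $\log(1+G/(4R))\ge G/(5R)$, which gives the bound on $S$. Each of the $S-1$ waiting rounds has regret at most $G$, and $\pi$ adds at most $R$. ∎

**Lemma 8.** *On $[0,1)$, the function $T$ is finite, continuous, non-decreasing, and zero exactly on $[0,b]$. The value $W(e^{-1/T'},x)$ is positive for $T'>T(x)$ and negative for $0<T'<T(x)$. For $x>b$,*

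$$T(x)\ge(x-b)\big/\max_{i>K}\mathbb E[(\theta_i-x)^+].$$

*Proof.* Let $x\le b$. Display a challenger $i$ of mean $b$ once, and once more if it is clicked. The value is $b-x+\gamma(\mathbb E[\theta_i^2]-xb)>0$ for every $\gamma$. So $T(x)=0$.

Now let $x>b$. Since $\sum_{k\ge1}e^{-k/T'}\le T'$,

$$W(e^{-1/T'},x)\le b-x+T'\max_{i>K}\mathbb E[(\theta_i-x)^+],$$

which gives the lower bound. For finiteness, choose $k$ such that $k$ consecutive clicks raise the posterior mean of a challenger above $x$. Display it $k$ times, and forever if all of these are clicks. This rule has positive value when $\gamma$ is close to one.

Let $\gamma<\gamma'$ and $\lambda=\gamma/\gamma'$. The value of $N$ at discount $\gamma$ is the average of the values of $\min\{N,k\}$ at discount $\gamma'$, with weights $(1-\lambda)\lambda^{k-1}$. Separating $k=1$ gives

$$W(\gamma,x)\le(1-\lambda)(b-x)+\lambda W(\gamma',x)<\lambda W(\gamma',x).$$

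Both claims about signs follow. Finally, $W$ is continuous and decreasing in $x$. So $T$ is non-decreasing, and it is continuous because the strict signs persist under small changes of $x$. ∎

**Lemma 9.** *Let $\theta\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$, and let $m=\alpha+\beta$ and $a=\alpha/m$.*

*(i) For $x\ge a$, $\mathbb P(\theta\ge x)\le e^{-m\,\mathrm{kl}(a,x)}$. For $x\le a$, the same bound holds for $\mathbb P(\theta\le x)$.*

*(ii) Let $U$ be the sum of $t\ge1$ attractions, $u\in\{0,\dots,t\}$, and $x=(\alpha+u)/(m+t)$. With an absolute implied constant,*

$$-\log\mathbb P(U=u)=m\,\mathrm{kl}(a,x)+t\,\mathrm{kl}(u/t,x)+O(\log(m+t)).$$

*For $x\le a$, the first two terms sum to $mJ(t/m,x)$.*

*Proof.* (i) Write $\theta=Y/(Y+Y')$ for independent gamma variables with shapes $\alpha$ and $\beta$. Apply Markov's inequality to $e^{\lambda((1-x)Y-xY')}$ with $\lambda=(x-a)/(x(1-x))$. In both cases, the resulting bound is $(x/a)^\alpha((1-x)/(1-a))^\beta=e^{-m\,\mathrm{kl}(a,x)}$.

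(ii) We have $\mathbb P(U=u)=\binom tu\mathrm B(\alpha+u,\beta+t-u)/\mathrm B(\alpha,\beta)$. Let $h$ be the binary entropy. By Stirling's formula, the logarithm of this probability is

$$t\,h(u/t)-(m+t)h(x)+m\,h(a)+O(\log(m+t)).$$

Since $ma+u=(m+t)x$, this is the claimed expression. ∎

**Lemma 10.** *The function $J$ is continuous, strictly decreasing in $x$, and non-increasing in $s$. The function $X$ is continuous and non-increasing in both arguments.*

*Proof.* Let $y=x-(a-x)/s\in[0,x]$. Then $J(s,x)=(1+s)h(x)-h(a)-s\,h(y)$, which is continuous and vanishes at $x=a$. In the interior of the domain,

$$\partial_xJ=(1+s)\big(h'(x)-h'(y)\big)<0,\qquad\partial_sJ=-\mathrm{kl}(x,y)\le0 .$$

So the set that defines $X(s,w)$ grows with $s$ and $w$. Moreover, $X(s,w)$ is the unique $x\in[a/(1+s),a]$ with $J(s,x)=\min\{w,J(s,a/(1+s))\}$. Thus $X$ is bounded and has a closed graph, and it is therefore continuous. ∎
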